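# Spatial Treatment Effect Boundaries without Weak Dependence: Minimax Rates from a Planar Littlewood Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the distance at which the effect of a point source fades can be estimated from a single map of outcomes with no weak dependence assumption. The background needs only stationary increments, so it may be periodic, non-ergodic, or have a spatial unit root. The $N$ sources may form any deterministic layout with a minimum spacing, and their effects may overlap. I determine the minimax error of every layout up to constants and prove that it tends to zero uniformly over layouts. For effects of finite range, the error at the worst layout has order exactly $1/\log N$. Isotropy of the background improves this to $N^{-1/4}$, which is sharp up to a logarithm. Almost every subset of any set of candidate sites attains $N^{-1/2}$, and no layout does better. I also give confidence sets with finite-sample coverage that need no moments and no bound on persistence. The main tool is a version of Littlewood's $L^1$ inequality for sums of radial functions.

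## 1 Introduction

Power plants, transit stations and enterprise zones affect outcomes well beyond their own sites. Researchers need to know how far these effects reach in order to choose control units and measure damages. Kikuchi (2025) defines this reach as the distance at which a nonparametric decay curve falls to a given fraction of its value at the source. He estimates the curve from 42 million satellite observations around 318 coal plants.

The limit theory in that paper treats pixels as independent. Background pollution is strongly dependent, and persistent spatial fields can produce spurious regressions (Müller and Watson, 2024). Standard corrections assume weak dependence or bound its strength. Design-based methods assume that sources were placed at random. Neither assumption is easy to defend for coal plants.

This paper asks whether stationarity alone is enough. For a population mean it is not, because the background may be a single random constant. It also looks insufficient for a decay curve: if sources are evenly spaced, a periodic background imitates the same false decay around all of them. I show that the boundary can nevertheless be recovered for every layout.

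### 1.1 Main Findings

**Finding 1: Every layout reveals the boundary.** The minimax error tends to zero uniformly over layouts of $N$ sources. This covers decay curves with exponential or integrable polynomial tails (Theorem 5.2).

**Finding 2: The worst-case rate is $1/\log N$.** For effects of finite range, this rate is attainable for every layout and cannot be improved for an evenly spaced row (Theorem 5.1). It remains attainable when each source has its own unknown curve with a common boundary (Theorem 6.1).

**Finding 3: Isotropy or irregular siting gives polynomial rates.** For effects of finite range, isotropy gives $N^{-1/4}$ for every layout (Theorem 5.3). Typical layouts give $N^{-1/2}$ without isotropy (Theorem 5.4).

**Finding 4: Inference needs no bound on persistence.** A self-normalized confidence set has finite-sample coverage for every continuous background with strictly stationary increments. Under second moments, its expected length has the order of the minimax error (Theorem 4.3).

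### 1.2 Contributions

**1. Planar Littlewood inequalities.** Theorem 3.3 shows that overlapping radial functions cannot cancel enough to keep the $L^1$ norm of their Fourier transform bounded. Theorem 3.4 shows that the exponential sum of any layout has large $L^1$ norm on every fixed annulus. Both statements fail on the line.

**2. Rates that hold for all layouts.** These inequalities, together with a bilinear restriction estimate, give rates with no condition on the design beyond spacing. The lower bounds hold for all estimators and any number of pixels.

### 1.3 Relation to Literature

#### 1.3.1 Spatial Econometrics and Treatment Effects

Conley (1999) assumes mixing. Müller and Watson (2022) control size under weak correlation and under a restricted class of strong correlations, calibrated by a bound on average pairwise correlation. Pötscher and Preinerstorfer (2018) study size control under large classes of stationary Gaussian errors in time series. Aronow, Samii and Wang (2020), Faridani and Leung (2026) and Li and Zhang (2026) base their guarantees on randomized treatment. I know of no earlier consistency result for decay curves that covers all separated layouts and all stationary backgrounds. My coverage proof adapts the shift argument of Harris (2020).

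#### 1.3.2 Minimax Estimation

Reducing minimax risk to a modulus of continuity follows Donoho (1994); see also Armstrong and Kolesár (2018). For a single known signal, the least favorable noise spectrum is known from robust detection theory (Zetterberg, 1962; Kassam and Poor, 1985). Section 4 adapts these ideas. The new step is to bound the modulus over all layouts.

#### 1.3.3 Harmonic Analysis

Littlewood conjectured that a sum of $N$ distinct harmonics has $L^1$ norm at least $c\log N$. Konyagin (1981) and McGehee, Pigno and Smith (1981) proved this. Nazarov (1995) and Jaming, Kellay and Saba (2023) treat separated real frequencies on sufficiently long intervals. Petridis (2013) and Hanson (2021) treat subsets of integer lattices one coordinate at a time, an idea I also use. Here the points are arbitrary, and the frequency weight is the transform of an unknown curve, which may vanish on large sets. I also borrow the microlocal method of Boman and Quinto (1987) and Agranovsky and Quinto (1996), and the bilinear argument of Fefferman (1970).

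### 1.4 Roadmap

Section 2 sets up the model. Section 3 gives identification and the Littlewood inequalities. Section 4 constructs the estimator and confidence set, and Section 5 derives the rates. Section 6 gives extensions and Section 7 concludes. Longer proofs are in the Appendix.

## 2 Theoretical Framework

### 2.1 Sources and Data Generating Process

A *layout* is a nonrandom set $S=\{s_1,\dots,s_N\}\subset\mathbb R^2$, $N\ge2$, whose points are at least one unit apart. A disc $B(x,r)$ therefore contains at most $(2r+1)^2$ sources. I identify a function $h$ of distance with the radial function $h(|x|)$, and write

$$f_h(x)=\sum_j h(|x-s_j|),\qquad \Delta_vf(x)=f(x+v)-f(x).$$

**Assumption 2.1 (Data Generating Process).** We observe $Y(x)=f_m(x)+U(x)$ for $x\in\mathbb R^2$. The background $U$ is measurable and square integrable, with an unknown constant mean. Its variogram $\gamma(v)=\mathbb E(\Delta_vU(x))^2$ does not depend on $x$, is continuous, and is at most one for $|v|\le1$.

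Let $\mathcal U_1$ be this class of backgrounds. Let $\mathcal U_2\subset\mathcal U_1$ be the isotropic ones, for which $\gamma$ is radial.

*Remark.* The bound on $\gamma$ only sets the scale. Up to scale, $\mathcal U_1$ contains every mean-square continuous stationary field. Lévy–Brownian motion, the canonical spatial unit root process, has $\gamma(v)=|v|$ and lies in $\mathcal U_2$.

### 2.2 Spatial Boundaries

Fix $\varepsilon\in(0,1)$, $\bar d>0$ and $0<\kappa<M$. Fix also a continuous nonincreasing envelope $\bar m\ge0$ on $[0,\infty)$ with $\int_0^\infty\bar m(r)\,r\,dr<\infty$.

**Assumption 2.2 (Decay Curves).** The curve $m$ belongs to the class $\mathcal M$ of functions on $[0,\infty)$ such that

1. $m$ is Lipschitz, $|m'|\le M$ and $|m|\le\bar m$;
2. $m'\le-\kappa$ almost everywhere on $[0,\bar d]$;
3. $m(0)\ge0$ and $m(\bar d)\le\varepsilon m(0)$.

Some $m_0\in\mathcal M$ is continuously differentiable on $[0,\bar d]$ and satisfies all these inequalities strictly there.

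Effects have *finite range* if $\bar m(R)=0$ for some $R\ge1$. The class $\mathcal M$ is convex. It is compact both in the uniform norm and in $L^1(\mathbb R^2)$. Constants $c,C>0$ may change from line to line and may depend on $\mathcal M$, but never on $S$ or $N$.

As in Kikuchi (2025), the *boundary* $d^*(m)$ is the unique zero in $[0,\bar d]$ of $\ell_d(m)=m(d)-\varepsilon m(0)$. Here $m$ is the effect of one source, net of the background and of the other sources. The quantity $\ell_d(m)$ has the sign of $d^*-d$, and

$$\kappa|d^*-d|\le|\ell_d(m)|\le M|d^*-d|.\tag{1}$$

For $p=1,2$, the minimax risk is

$$\mathcal R_p(S)=\inf_{\hat d}\ \sup_{m\in\mathcal M,\ U\in\mathcal U_p}\mathbb E|\hat d-d^*(m)|.$$

### 2.3 The Information in a Layout

Let $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The Wiener norm $\|f\|_A=(2\pi)^{-2}\int|\widehat f|$ dominates $\|f\|_\infty$. We have $\widehat{f_h}=\widehat h\,\eta$, where

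$$\eta(\xi)=\sum_je^{-i\xi\cdot s_j}.$$

Write $\operatorname{av}_v$ for the average over the unit disc, and put $b(\xi)=\operatorname{av}_v|e^{iv\cdot\xi}-1|$. This function is radial and comparable to $\min(1,|\xi|)$. Let $[g]_p(\rho)$ be the $L^p$ norm of $g$ under the uniform probability measure on the circle $|\xi|=\rho$. Define

$$\|f\|_{(p)}=\frac1{2\pi}\int_0^\infty b(\rho)\,[\widehat f\,]_p(\rho)\,\rho\,d\rho .$$

In particular, $\|f\|_{(1)}=\operatorname{av}_v\|\Delta_vf\|_A$. The *modulus* of the layout is

$$\omega_p(S)=\sup\{|d^*(m)-d^*(\tilde m)|:\ m,\tilde m\in\mathcal M,\ \|f_{m-\tilde m}\|_{(p)}\le1\}.$$

Fix a smooth $h_\circ$ supported in $(0,\bar d)$ with $h_\circ(d^*(m_0))=1$. Then $m_0+th_\circ\in\mathcal M$ for small $|t|$. Applying (1) gives

$$c\min\{1,\|f_{h_\circ}\|_{(p)}^{-1}\}\ \le\ \omega_p(S)\ \le\ \frac2\kappa\sup\{\|h\|_\infty:\ h\in\mathcal M-\mathcal M,\ \|f_h\|_{(p)}\le1\}.\tag{2}$$

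## 3 Nonparametric Identification

### 3.1 Identification of the Decay Functions

In Sections 3.1 and 3.2, each source has its own bounded measurable function $h_j$ vanishing beyond $R$, and $f(x)=\sum_jh_j(|x-s_j|)$.

**Theorem 3.1 (Identification under Overlap).** Let the sources be unit-separated, and possibly infinite in number. If $f$ is constant almost everywhere, then every $h_j$ is zero almost everywhere.

*Proof.* I use two facts about the analytic wave front set $WF_A$ (Hörmander, 1990, Theorems 8.5.6 and 8.6.1):

- Exterior normals to the support of a distribution $u$ belong to $WF_A(u)$.
- If $Pu=0$ for a differential operator with analytic coefficients, then $WF_A(u)$ lies in the characteristic set of $P$.

The function $u_l(x)=h_l(|x-s_l|)$ is annihilated by the rotation field about $s_l$. Hence $(x,\xi)\in WF_A(u_l)$ forces $x-s_l$ to be a multiple of $\xi$.

Suppose $u_j\ne0$. Its support has an outermost circle of positive radius. Choose $x$ on this circle so that the line through $s_j$ and $x$ contains no other source. Then $(x,x-s_j)$ lies in $WF_A(u_j)$ and in no other $WF_A(u_l)$. This is impossible, because $u_j$ equals a constant minus the locally finite sum of the other $u_l$. ∎

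**Lemma 3.2 (Local Stability).** There are $D\ge R+1$ and $C$, depending only on $R$, such that for every layout and all continuous $h_1,\dots,h_N$,

$$\|h_j\|_\infty\le C\operatorname*{osc}_{B(s_j,D)}f+\frac1{10}\max_{|s_l-s_j|\le D}\|h_l\|_\infty .$$

Here osc denotes supremum minus infimum. The proof is in Appendix A.1.

### 3.2 A Littlewood Inequality for Radial Sums

The theorem of McGehee, Pigno and Smith (1981) states that for integers $k_1<\dots<k_n$ and complex numbers $a_1,\dots,a_n$,

$$\sum_{r=1}^n\frac{|a_r|}r\le\frac{30}{2\pi}\int_0^{2\pi}\Big|\sum_ra_re^{ik_r\theta}\Big|\,d\theta.\tag{3}$$

To use it in the plane, take $D>0$ and let $\tau_k(x)=(1-|x_1/D-k|)_+$. These functions sum to one over $k\in\mathbb Z$. For every $\theta$,

$$\Big\|\sum_ke^{ik\theta}\tau_k\,g\Big\|_A\le\|g\|_A.\tag{4}$$

To see this, let $\tau(t)=(1-|t|)_+$. Poisson summation gives

$$\sum_ke^{ik\theta}\tau(t-k)=\sum_n\widehat\tau(\theta+2\pi n)e^{i(\theta+2\pi n)t}.$$

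The coefficients are nonnegative, and setting $t=0$ shows that they sum to one. The function on the left of (4) is thus an average of modulations of $g$, each with the same Wiener norm as $g$.

Now take $D$ from Lemma 3.2 and cut the plane into strips $kD\le x_1<(k+1)D$. Let $p_1<\dots<p_n$ index the occupied strips, and let $S_i$ be the set of sources in strip $p_i$. A $D\times D$ cell holds boundedly many sources. After exchanging the axes if necessary, we therefore have $n\ge c\sqrt N$.

**Theorem 3.3 (Planar Littlewood Inequality).** For every layout and all continuous $h_j$ vanishing beyond $R$,

$$\sum_{i=1}^n\frac1i\max_{s_j\in S_i}\|h_j\|_\infty\le C\|f\|_{(1)},$$

where $C$ depends only on $R$. In particular, $\|f_h\|_{(1)}\ge c\,\|h\|_\infty\log N$.

*Proof.* Assume $\|f\|_{(1)}<\infty$. Let $H_i$ be the $i$th maximum on the left, and put $H_0=H_{n+1}=0$.

Let $B=B(s_j,D)$, and take $x,x'\in B$ with $|x-x'|\le1$. The unit discs about $x$ and $x'$ share more than a third of their area. Averaging the triangle inequality over the shared part gives

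$$|f(x)-f(x')|\le6\operatorname{av}_v\sup_B|\Delta_vf|.$$

Chaining along a segment bounds $\operatorname{osc}_Bf$ by a constant times the same average.

If $s_j\in S_i$, the four functions $\tau_k$ with $k\in K_i=\{p_i-1,\dots,p_i+2\}$ sum to one on $B$. Lemma 3.2 then gives

$$H_i\le C\operatorname{av}_v\sum_{k\in K_i}\|\tau_k\Delta_vf\|_A+\tfrac1{10}(H_{i-1}+H_i+H_{i+1}).\tag{5}$$

Let $K=\bigcup_iK_i$, and let $\operatorname{rk}(k)$ be the rank of $k$ in $K$ from the left. Since $D\ge R+1$, we have $\tau_k\Delta_vf=0$ for $k\notin K$. For each fixed $\xi$, apply (3) to the coefficients $\widehat{\tau_k\Delta_vf}(\xi)$, $k\in K$. Integrating over $\xi$ and using (4) yields

$$\sum_{k\in K}\frac{\|\tau_k\Delta_vf\|_A}{\operatorname{rk}(k)}\le30\|\Delta_vf\|_A.$$

Every $k\in K_i$ has rank at most $4i$, and every $k$ lies in at most four sets $K_i$. Dividing (5) by $i$ and summing gives

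$$\sum_i\frac{H_i}i\le C\|f\|_{(1)}+\frac4{10}\sum_i\frac{H_i}i .$$

This proves the first claim. The second follows from $n\ge c\sqrt N$. ∎

### 3.3 Identification without a Finite Range

Without a finite range, $\widehat h$ may be supported on one thin annulus. The next result shows that a large layout carries information even there.

**Theorem 3.4 (Littlewood Inequality on an Annulus).** For any $0<\rho_1<\rho_2$ there are $c>0$ and $N_0$, depending on $\rho_1$ and $\rho_2$, such that every layout with $N\ge N_0$ satisfies

$$\int_{\rho_1<|\xi|<\rho_2}|\eta(\xi)|\,d\xi\ge c\,\frac{\log N}{\log\log N}.$$

The proof is in Appendix A.2.

*Remark.* The one-dimensional analogue is false. For $S=\{1,\dots,N\}$, the sum $\eta$ is bounded on $1<|\xi|<2$ uniformly in $N$. A row on the line has only two ends, whereas a planar layout has at least $c\sqrt N$ sources that border on empty space. The proof works with those sources.

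## 4 Nonparametric Estimation and Inference

### 4.1 Filters with Bounded Frequency Response

Consider bounded, compactly supported, measurable functions $z$ with $z(-\xi)=\overline{z(\xi)}$. Let $\mathcal Z_1$ consist of those with $|z|\le1$, and $\mathcal Z_2$ of those with $[z]_2\le1$. Put

$$\langle z,f\rangle=(2\pi)^{-2}\int b\,\bar z\,\widehat f .$$

For real $f\in L^1$, Hölder's inequality on each circle and its equality case give $\sup_{z\in\mathcal Z_p}\langle z,f\rangle=\|f\|_{(p)}$.

Write $\operatorname{sgn}a=a/|a|$, with $\operatorname{sgn}0=0$. Define real functions $w_v$ by $\widehat{w_v}=z\operatorname{sgn}(e^{iv\cdot\xi}-1)$. Fix a smooth radial $\chi$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$, and let $C_0=\|\chi\|_A$. For $L>0$, set

$$k_v(x)=\chi(x/L)w_v(x),\qquad T(z)=\operatorname{av}_v\int k_v(x)\,\Delta_vY(x)\,dx.$$

**Lemma 4.1 (Mean and Variance).** If $z\in\mathcal Z_p$ and $U\in\mathcal U_p$, then $\operatorname{Var}T(z)\le C_0^2$. As $L\to\infty$, $\mathbb ET(z)\to\langle z,f_m\rangle$ uniformly over $\mathcal M$. With finite range, equality holds once $L\ge\max_j|s_j|+R+1$.

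*Proof.* Parseval's identity gives $\operatorname{av}_v\int w_v\Delta_vf_m=\langle z,f_m\rangle$. The $w_v$ are uniformly bounded and $f_m$ has an integrable envelope. This proves both claims about the mean.

The field $\Delta_vU$ is weakly stationary, with covariance $\frac12[\gamma(y+v)+\gamma(y-v)]-\gamma(y)$ at lag $y$. Let $F_v$ be its spectral measure and let $F=\operatorname{av}_vF_v$, which has mass at most one. Let $\nu$ be the radial probability density proportional to $|\widehat\chi(L\xi)|$. Jensen's inequality gives $|\widehat{k_v}|^2\le C_0^2\,\nu*|z|^2$, so

$$\operatorname{Var}T(z)\le\operatorname{av}_v\int|\widehat{k_v}|^2dF_v\le C_0^2\int\nu*|z|^2\,dF.$$

For $p=1$ the integrand is at most one. For $p=2$ the measure $F$ is rotation invariant. The integrand may then be replaced by its circular average, which is $\nu*[z]_2^2\le1$. ∎

*Remark.* The statistic $T(z)$ integrates $Y$ against a smooth, compactly supported weight. For each fixed background it is the mean-square limit of pixel sums as the grid is refined.

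### 4.2 Boundary Estimator

Write $\omega=\omega_p(S)$, which is positive by (2). Cutting the segment from $m$ to $\tilde m$ into pieces of norm at most one gives

$$|d^*(m)-d^*(\tilde m)|\le\omega\,(1+\|f_{m-\tilde m}\|_{(p)}).\tag{6}$$

Fix $d$ in the compact interval $d^*(\mathcal M)$. The sets $\mathcal M_\pm=\{m\in\mathcal M:\pm\ell_d(m)\ge0\}$ are nonempty, convex and compact. Put $G_z(m)=M\omega\langle z,f_m\rangle-\ell_d(m)$. By (1) and (6),

$$\inf_{m\in\mathcal M_+,\ \tilde m\in\mathcal M_-}\ \sup_{z\in\mathcal Z_p}\ [G_z(m)-G_z(\tilde m)]\ge-M\omega.$$

The bracket is affine in $z$. It is affine and continuous in $(m,\tilde m)$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) therefore allows the infimum and supremum to be exchanged. So some $z_d$ satisfies $\min_{\mathcal M_+}G_{z_d}-\max_{\mathcal M_-}G_{z_d}\ge-2M\omega$. Let $c_d$ be minus the midpoint of this minimum and maximum. Then $\pm(c_d+G_{z_d})\ge-M\omega$ on $\mathcal M_\pm$.

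Divide $d^*(\mathcal M)$ by an even grid $d_0<\dots<d_J$ of mesh $\delta\in[\omega/2,\omega]$. Choose $L$ so that $|\mathbb ET(z_{d_k})-\langle z_{d_k},f_m\rangle|\le1$ for all $k$ and $m$. Define

$$T_k=c_{d_k}+M\omega\,T(z_{d_k}),\qquad \hat d=d_0+\delta\,\#\{k\ge1:T_k>0\}.$$

Write $T_k=\mu_k+M\omega X_k$, where $X_k$ is the filter applied to $U$ and $\mu_k$ is nonrandom. The construction and (1) give

$$\pm\mu_k\ge\kappa|d^*-d_k|-2M\omega\qquad\text{whenever }\pm(d^*-d_k)\ge0.\tag{7}$$

### 4.3 Minimax Theory

**Theorem 4.2 (Risk at Every Layout).** For every layout and $p=1,2$,

$$c\,\omega_p(S)\le\mathcal R_p(S)\le C\,\omega_p(S).$$

The estimator $\hat d$ attains the upper bound. The lower bound already holds for a stationary Gaussian background with known spectral density.

*Proof.* By (7), Lemma 4.1 and Chebyshev's inequality, the indicators of $T_k>0$ and $d_k\le d^*$ disagree with probability at most $\min\{1,C\omega^2/(d_k-d^*)^2\}$. These bounds sum to at most $C$. The error $|\hat d-d^*|$ is at most $\delta$ times one plus the number of disagreements. This proves the upper bound.

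For the lower bound, take $f=f_{m-\tilde m}$ with $\|f\|_{(p)}\le1$. Let $g=|\widehat f|$ if $p=1$, and $g(\xi)=[\widehat f\,]_2(|\xi|)$ if $p=2$. Let $U$ be centered, stationary and Gaussian with spectral density

$$\phi=c_1(2\pi)^{-2}g/b.$$

This density is integrable, because $g$ is bounded, $1/b$ is locally integrable in the plane, and $\int bg<\infty$. For $|v|\le1$ we have $|e^{iv\cdot\xi}-1|\le Cb(\xi)$, so $\gamma(v)\le Cc_1\|f\|_{(p)}$. Hence $U\in\mathcal U_p$ for a small absolute constant $c_1$.

The squared Cameron–Martin norm of $f$ is

$$(2\pi)^{-4}\int|\widehat f|^2/\phi=\|f\|_{(p)}/c_1\le1/c_1.$$

Testing $m$ against $\tilde m$ is therefore no easier than testing $N(0,1)$ against $N(c_1^{-1/2},1)$. Every estimator has risk at least $c|d^*(m)-d^*(\tilde m)|$ at one of the two curves. Now take the supremum over pairs. ∎

### 4.4 Inference

Use the construction with $p=1$. Let $Q=[-2L,2L]^2$ and $C_1=2\sup_xf_{\bar m}(x)$. Separation of the sources gives $C_1\le C$. For a level $\alpha\in(0,1)$, define

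$$\hat\sigma=C_1+\Big(\operatorname{av}_v\frac1{|3Q|}\int_{3Q}(\Delta_vY)^2\Big)^{1/2},\qquad \lambda=M\omega\big(2+3C_0\hat\sigma\sqrt{2/\alpha}\big).$$

Let $\mathcal C$ be the union of the cells $[d_k,d_{k+1}]$ for which $T_k\ge-\lambda$ and $T_{k+1}\le\lambda$.

**Theorem 4.3 (Finite-Sample Coverage).** Replace the conditions on $U$ in Assumption 2.1 by continuous paths and strictly stationary increments. Then $\mathbb P(d^*\in\mathcal C)\ge1-\alpha$ for every layout and every $m\in\mathcal M$. If also $\mathbb E(\Delta_vU)^2\le\sigma^2$ for $|v|\le1$, with $\sigma$ unknown, then

$$\mathbb E\operatorname{Leb}(\mathcal C)\le C(1+\sigma)\,\alpha^{-1/2}\,\mathcal R_1(S).$$

*Proof.* Fix one of the filters, and let $X(t)=\operatorname{av}_v\int k_v(x)\Delta_vU(x+t)\,dx$. This process is continuous and stationary, and $X(0)$ is the noise term in the statistic. Since $t+2Q\supset Q$ for $t\in Q$, we have (with $0/0=0$)

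$$\mathbb E\frac{X(0)^2}{\int_{2Q}X^2}=\frac1{|Q|}\,\mathbb E\int_Q\frac{X(t)^2}{\int_{t+2Q}X^2}\,dt\le\frac1{|Q|}.$$

Each $k_v$ is supported in $Q$ and has $|\widehat{k_v}|\le C_0$. Plancherel's identity therefore gives, on every path,

$$\int_{2Q}X^2\le C_0^2\operatorname{av}_v\int_{3Q}(\Delta_vU)^2\le9C_0^2|Q|\hat\sigma^2.\tag{8}$$

Thus $\mathbb E[X(0)^2/\hat\sigma^2]\le9C_0^2$. Apply Markov's inequality and (7) at the two ends of a cell containing $d^*$. Each end fails its condition with probability at most $\alpha/2$.

Under the moment bound, $\mathbb E\hat\sigma^2\le C(1+\sigma)^2$. Stationarity and (8) give $\mathbb EX(0)^2\le C\sigma^2$. By (7), a cell at distance $t$ from $d^*$ is included only if $\kappa t\le2M\omega+\lambda+M\omega|X_k|$ at its nearer end. This has probability at most $\min\{1,C\omega^2(1+\sigma)^2/(\alpha t^2)\}$. Sum over cells and use Theorem 4.2. ∎

## 5 Main Results

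### 5.1 Arbitrary Layouts

**Theorem 5.1 (Worst-Case Rate).** If effects have finite range, then

$$\frac c{\log N}\le\sup_{|S|=N}\mathcal R_1(S)\le\frac C{\log N}.$$

The lower bound holds for the row $S=\{(j,0):1\le j\le N\}$.

*Proof.* The upper bound follows from Theorem 4.2, inequality (2) and Theorem 3.3.

For the row, $|\eta(\xi)|=|\sin(N\xi_1/2)/\sin(\xi_1/2)|$. Its integral over any unit square is at most $C\log N$. Since $\widehat{h_\circ}$ decays rapidly, $\|f_{h_\circ}\|_{(1)}\le C\log N$. Now apply (2) and Theorem 4.2. ∎

**Theorem 5.2 (Universal Consistency).** Under Assumptions 2.1 and 2.2, with or without finite range,

$$\sup_{|S|=N}\mathcal R_1(S)\to0\qquad\text{as }N\to\infty.$$

*Proof.* Suppose not. By Theorem 4.2 and (2), there are layouts with $N\to\infty$ and functions $h_N\in\mathcal M-\mathcal M$ such that $\|h_N\|_\infty\ge c$ and $\|f_{h_N}\|_{(1)}\le1$.

By compactness, a subsequence converges in $L^1$ to a nonzero radial function. The transforms converge uniformly, so $b|\widehat{h_N}|$ is eventually bounded below on a fixed annulus. The integral of $|\eta|$ over that annulus then stays bounded, contradicting Theorem 3.4. ∎

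### 5.2 Isotropic Backgrounds

**Theorem 5.3 (Rate under Isotropy).** If effects have finite range, then

$$\frac{c\,N^{-1/4}}{\log N}\le\sup_{|S|=N}\mathcal R_2(S)\le C\,N^{-1/4}.$$

The proof is in Appendix A.3. The lower bound comes from a square grid.

### 5.3 Typical Layouts

**Theorem 5.4 (Best and Typical Rates).** Every layout has $\mathcal R_1(S)\ge\mathcal R_2(S)\ge cN^{-1/2}$.

Conversely, fix any $n$ unit-separated candidate sites. All but a fraction $Ce^{-cn^{1/8}}$ of their $2^n$ subsets $S$ satisfy

$$\mathcal R_1(S)\le C\times\begin{cases}n^{-1/2}&\text{if effects have finite range,}\\ n^{-1/2}\log n&\text{if }\bar m\text{ decays exponentially,}\\ n^{-1/3}&\text{in general.}\end{cases}$$

The proof is in Appendix A.4.

*Remark.* Each bound holds for the fixed subset $S$ against its own least favorable background. No randomization of siting is assumed.

## 6 Extensions and Robustness

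### 6.1 Heterogeneous Sources

Suppose that $Y(x)=\sum_jm_j(|x-s_j|)+U(x)$, with unknown $m_j\in\mathcal M$ and $U\in\mathcal U_1$. Using the strips of Theorem 3.3, give each source in $S_i$ a weight $\pi_j$ proportional to $1/(i|S_i|)$, with $\sum_j\pi_j=1$. Let $m_\pi=\sum_j\pi_jm_j$.

The boundary $d^*(m_\pi)$ lies between the smallest and largest individual boundaries. It equals their common value when they agree, as when plants differ only in emission strength.

**Theorem 6.1 (Source-Specific Curves).** Suppose effects have finite range. For every layout, $d^*(m_\pi)$ can be estimated with risk at most $C/\log N$. In contrast, the boundary of the equally weighted curve $N^{-1}\sum_jm_j$ has minimax risk at least $c$ on the row, for every odd $N$.

*Proof.* The proof of Theorem 4.2 uses only that the parameter set is convex and compact, and that the mean field and the target curve are continuous linear functions of the parameter. It therefore applies to $\mathcal M^N$. Theorem 3.3 gives $\|\sum_j\pi_jh_j\|_\infty\le C\|f\|_{(1)}/\log N$, which bounds the modulus.

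For the row with $N=2K-1$, let $q_j=1-|j-K|/K$. Compare $m_j=m_0$ with $\tilde m_j=m_0+tq_jh_\circ$. The function $|\sum_jq_je^{-ij\xi_1}|$ is the Fejér kernel, which has mean one over a period. So the two mean fields differ by at most one in $\|\cdot\|_{(1)}$ for a small fixed $t>0$. The $q_j$ average at least $1/2$, so by (1) the equally weighted boundaries differ by at least $t/(2M)$. ∎

### 6.2 Distant Observations Are Necessary

**Proposition 6.2.** Suppose effects have finite range, and the sources form a row with spacing $3R$. Any estimator that uses $Y$ only within distance $R$ of the sources has worst-case risk at least $c$ over $\mathcal M$ and $\mathcal U_1$, for every $N$.

*Proof.* On these discs, $f_{h_\circ}$ agrees with the smooth periodic function $F(x)=\sum_{q\in\mathbb Z^2}h_\circ(|x-3Rq|)$. Let $a_q$ be its Fourier coefficients. Take $U$ stationary Gaussian with spectral masses $c_1|a_q|$ at the corresponding frequencies, where $c_1$ is small enough that $U\in\mathcal U_1$. The squared Cameron–Martin norm of $F$ is $\sum_q|a_q|/c_1$, which does not depend on $N$. The two-point argument of Theorem 4.2 applies to $m_0$ and $m_0+th_\circ$. ∎

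In particular, local polynomial regression on distances in $[0,\bar d]$ is not uniformly consistent under stationarity alone.

### 6.3 The Role of Radial Symmetry

Let $e_1=(1,0)$, let $\varphi$ be a smooth bump, and put $h(x)=\varphi(x+e_1)-2\varphi(x)+\varphi(x-e_1)$. On the unit-spaced row, $\sum_jh(x-s_j)$ telescopes to four bumps, so its Wiener norm is bounded in $N$. Theorem 3.3 therefore fails for direction-dependent profiles. The same example shows that it fails on the line, even for symmetric profiles.

## 7 Conclusion

Spatial treatment effect boundaries can be estimated without mixing, without a bound on persistence and without random siting. Worst-case precision is governed by the number and arrangement of sources. For effects of finite range it lies between $N^{-1/2}$ and $1/\log N$, however many pixels are observed.

**Limitations.** Effects are assumed additive and radial. The background must have stationary increments given the layout, which rules out siting on unobserved local conditions. Several constants come from compactness arguments and are not explicit. Without a finite range, I do not bound the size of the observation window.

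**Future directions.** It remains open whether the factor $\log\log N$ can be removed from Theorem 3.4, and which power of $\log N$ is correct in Theorem 5.3.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

Suppose the inequality fails with $C=D=n$ for every large integer $n$. Move the offending source to the origin and label it $1$. Label the others by increasing distance. Scale so that $\max_{|s_l^n|\le n}\|h_l^n\|_\infty=1$. Then $\|h_1^n\|_\infty>1/10$, and $f^n$ has oscillation at most $1/n$ on $B(0,n)$.

By a diagonal argument, pass to a subsequence along which:

- each label either has $s_l^n\to s_l$, or eventually leaves every bounded set or is absent;
- for convergent labels, $h_l^n\to h_l$ weak-* in $L^\infty(0,\infty)$;
- $f^n$ converges locally uniformly to a constant.

Only boundedly many labels affect any compact set. Hence $\sum_lh_l(|x-s_l|)$ equals that constant almost everywhere. By Theorem 3.1 every $h_l$ is zero, and so is the constant.

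Fix a convergent label $j$ and radii $r_n\to r\in[1/2,R]$. The average of $f^n$ over the circle of radius $r_n$ about $s_j^n$ tends to zero. It equals

$$h_j^n(r_n)+\sum_{l\ne j}\int h_l^n(t)\,q(t;|s_l^n-s_j^n|,r_n)\,dt,$$

where

$$q(t;a,r)=\frac{2t\,\mathbf 1\{|a-r|<t<a+r\}}{\pi\sqrt{4a^2r^2-(t^2-a^2-r^2)^2}}.$$

This is a probability density in $t$. By Scheffé's lemma it is $L^1$-continuous in $(a,r)\in(0,\infty)^2$. So each integral tends to zero, and $h_j^n(r_n)\to0$. The argument applies along every subsequence, so $h_j^n\to0$ uniformly on $[1/2,R]$.

A point with $|x|\le1/2$ is at distance at least $1/2$ from all other sources. Hence $h_1^n(|x|)=f^n(x)-\sum_{l\ne1}h_l^n(|x-s_l^n|)$ also tends to zero uniformly there. This contradicts $\|h_1^n\|_\infty>1/10$. ∎

### A.2 Proof of Theorem 3.4

Define a radial function $\psi$ by

$$\widehat\psi(\xi)=\exp\{-(|\xi|^2-\rho_1^2)^{-1}-(\rho_2^2-|\xi|^2)^{-1}\}$$

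on the annulus, and $\widehat\psi=0$ elsewhere. This transform is Gevrey of order two. So $\psi$ and its derivatives up to order two are bounded by $Ce^{-c\sqrt{|x|}}$. Let $f=f_\psi$. It suffices to prove $\|f\|_A\ge c\log N/\log\log N$.

**Step 1: Exposed sources are visible.** I claim there are $\varrho,c>0$ with the following property. If a source $s$ lies on the boundary of an open disc of radius $\varrho$ containing no source, then $\sup_{B(s,\varrho)}|f|\ge c$.

Otherwise take counterexamples with $\varrho=n$ and $c=1/n$. Translate and rotate so that $s=0$ and the disc has center $(0,n)$. A subsequence of the layouts converges locally to a separated set $S'\subset\{x_2\le0\}$, with $0\in S'$ and $\sum_{y\in S'}\psi(x-y)=0$ for all $x$. The distributional Fourier transform of the counting measure of $S'$ thus vanishes on the annulus.

Choose a Schwartz function $g\ge0$ with $g(0)>0$ and with $\widehat g$ supported in a very small disc about zero. Then $\sum_{y\in S'}g(y)e^{-i\xi\cdot y}$ vanishes on a smaller annulus. In particular,

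$$\Phi(t)=\sum_{y\in S'}g(y)e^{-ity_2}$$

vanishes on a real interval. Since every $y_2\le0$, the function $\Phi$ is holomorphic in the upper half-plane and continuous on its closure. Schwarz reflection gives $\Phi\equiv0$. But $\Phi(0)\ge g(0)>0$, a contradiction.

**Step 2: Many slices are large.** Use the functions $\tau_k$ with $D=1$. Let $p_1<\dots<p_n$ index the occupied unit strips. Choose the axes so that $n\ge c\sqrt N$.

For each $i$, lower a disc of radius $\varrho$ along the vertical line through a source in strip $p_i$ until it first touches $S$. Step 1 gives a point $x$ with $|x_1-p_i|\le2\varrho+1$ and $|f(x)|\ge c$. The integer $k$ nearest to $x_1$ has $\|\tau_kf\|_A\ge c/2$ and $|k-p_i|\le D_0:=\lceil2\varrho\rceil+2$. Keeping every $(2D_0+1)$th value of $i$ gives integers $k_1<\dots<k_{n'}$ with $\|\tau_{k_a}f\|_A\ge c/2$ and $n'\ge c\sqrt N$.

**Step 3: Distant slices are negligible.** Multiplication by $\tau_k$ does not increase the Wiener norm, and $\|\cdot\|_A\le C\|\cdot\|_{H^2}$. Insert a smooth cutoff in $x_1$ equal to one on the support of $\tau_k$. This gives

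$$\|\tau_k\psi(\cdot-y)\|_A\le Ce^{-c\sqrt{|k-y_1|}}.$$

Let $K$ be the set of integers within $C_2\log^2N$ of some $p_i$. For $C_2$ large, $\sum_{k\notin K}\|\tau_kf\|_A\le1$. By (4),

$$\Big\|\sum_{k\in K}e^{ik\theta}\tau_kf\Big\|_A\le\|f\|_A+1.\tag{9}$$

The rank of $k_a$ in $K$ is at most $Ca\log^2N$.

**Step 4: A block inequality.** This step uses the test function of McGehee, Pigno and Smith. Let $q=\lceil\log^4N\rceil$ and $J=\lfloor\log n'/\log q\rfloor$. For $1\le l\le J$, let $B_l=\{k_a:q^{l-1}<a\le q^l\}$. Then $|B_l|\ge q^l/2$, and the rank $r_l$ of $\max B_l$ is at most $Cq^l\log^2N$.

Take any $P(\theta)=\sum_{k\in K}a_ke^{ik\theta}$. Norms in this step refer to normalized measure on the circle. Put

$$V_l=|B_l|^{-1}\sum_{k\in B_l}\operatorname{sgn}(a_k)e^{ik\theta}.$$

Then $|V_l|\le1$ and $\|V_l\|_2\le|B_l|^{-1/2}$.

Form $H_l$ from the Fourier series of $|V_l|$ by keeping the constant term, doubling the negative frequencies and dropping the positive ones. The series converges absolutely because $|V_l|$ is Lipschitz. We have $\operatorname{Re}H_l=|V_l|$ and $\|H_l\|_2\le\sqrt{2/|B_l|}$. Set

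$$G_l=\exp\Big(-\sum_{l'>l}H_{l'}\Big),\qquad W=\sum_{l=1}^JV_lG_l.$$

Since $t\le2(1-e^{-t})$ on $[0,1]$, we have $|V_lG_l|\le2(|G_l|-|G_{l-1}|)$. Hence $|W|\le2$.

The function $V_l(G_l-1)$ has no frequency above $\max B_l$. Its $L^2$ norm is at most $\sum_{l'>l}\|H_{l'}\|_2$, because $|e^{-u}-1|\le|u|$ when $\operatorname{Re}u\ge0$. The polynomial $P$ has at most $r_l$ coefficients at those frequencies, each bounded by $\|P\|_1$. Pairing $P$ with $W$ therefore gives

$$\sum_l\frac1{|B_l|}\sum_{k\in B_l}|a_k|\le\|P\|_1\Big(2+\sum_{l<l'}\sqrt{\frac{2r_l}{|B_{l'}|}}\Big)\le\|P\|_1\Big(2+\frac{CJ\log N}{\sqrt q}\Big)\le C\|P\|_1.$$

Apply this with $a_k=\widehat{\tau_kf}(\xi)$ and integrate over $\xi$. Step 2 and (9) give $cJ\le C(\|f\|_A+1)$. Since $J\ge c\log N/\log\log N$ for large $N$, the theorem follows. ∎

### A.3 Proof of Theorem 5.3

**Step 1: Thin annuli.** I claim that for each $\delta\in(0,1]$ there are $\rho_0\ge1$ and $c>0$ such that every layout satisfies

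$$\int_\rho^{\rho+\delta}[\eta]_2(t)\,dt\ge cN^{1/4}\qquad\text{for all }\rho\ge\rho_0.\tag{10}$$

Let $e_\theta=(\cos\theta,\sin\theta)$. Take smooth probability densities $a$, $\beta_1$ and $\beta_2$, supported in $(0,\delta)$, $(-\pi/8,\pi/8)$ and $(3\pi/8,5\pi/8)$ respectively. For $r=1,2$, define

$$K_r(x)=\iint a(t-\rho)\beta_r(\theta)e^{it\,e_\theta\cdot x}\,d\theta\,dt.$$

Then $K_r(0)=1$. For $\rho,|x|\ge1$, van der Corput's lemma in $\theta$ gives $|K_r(x)|\le C(\rho|x|)^{-1/2}$.

We also have $|K_r(x)|\le C|x|^{-3}$. To see this, write $e_\theta\cdot x=|x|\cos(\theta-\theta_x)$. Split the angles smoothly into a part where $|\cos(\theta-\theta_x)|\ge1/2$ and a part where $|\sin(\theta-\theta_x)|\ge1/2$. Integrate by parts three times, in $t$ on the first part and in $\theta$ on the second.

Combining the two bounds gives $|K_r(x)|\le C\rho^{-1/10}|x|^{-5/2}$, which is summable over separated points. So for $\rho_0$ large, $g_r(x)=\sum_jK_r(x-s_j)$ has modulus at least $1/2$ at every source. Moreover,

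$$g_r=\int a(t-\rho)u_{r,t}\,dt,\qquad u_{r,t}(x)=\int\beta_r(\theta)\eta(te_\theta)e^{it\,e_\theta\cdot x}\,d\theta.$$

On the supports of $\beta_1$ and $\beta_2$, the map $(\theta,\theta')\mapsto te_\theta+t'e_{\theta'}$ is injective, with Jacobian $tt'\sin(\theta'-\theta)\ge\rho^2/2$. Changing variables and applying Plancherel's identity gives

$$\|u_{1,t}u_{2,t'}\|_{L^2(\mathbb R^2)}\le C\rho^{-1}[\eta]_2(t)\,[\eta]_2(t').$$

The product $F=u_{1,t}u_{2,t'}$ has spectrum in $B(0,4\rho)$. Thus $F=F*\varphi_\rho$, where $\varphi_\rho=\rho^2\varphi(\rho\,\cdot)$ for a fixed Schwartz function $\varphi$. Separation gives $\sum_j|\varphi_\rho(s_j-x)|\le C\rho^2$. By Cauchy–Schwarz, $\|F\|_{\ell^2(S)}\le C\rho\|F\|_{L^2}$. Minkowski's inequality now yields

$$\tfrac14\sqrt N\le\|g_1g_2\|_{\ell^2(S)}\le C\Big(\int a(t-\rho)[\eta]_2(t)\,dt\Big)^2,$$

which proves (10).

**Step 2: Sampling the transform.** Let $h$ be smooth, radial and supported in $B(0,R)$. Put $G(\rho)=\rho\,\widehat h(\rho,0)$. This is an odd function, and it is the Fourier transform of a smooth function supported in $[-R,R]$. Take $\delta=1/(4R)$ and $I_k=[\rho_0+k\delta,\rho_0+(k+1)\delta]$ for $k\ge0$. I claim that

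$$\int_0^\infty|G|\le C\sum_k\min_{I_k}|G|.\tag{11}$$

Bernstein's inequality $\|G'\|_{L^1}\le R\|G\|_{L^1}$ gives

$$\int_{\rho_0}^\infty|G|\le\delta\sum_k\min_{I_k}|G|+\frac14\int_0^\infty|G|.$$

If (11) fails, there are such functions $G_n$ with $\int_0^\infty|G_n|=1$ and $\sum_k\min_{I_k}|G_n|\to0$. Eventually $\int_0^{\rho_0}|G_n|\ge1/2$. Also $|G_n(\zeta)|\le Ce^{R|\operatorname{Im}\zeta|}$ on $\mathbb C$.

By Montel's theorem, a subsequence converges to a nonzero entire function with the same bound. The limit has a zero in every interval $\pm I_k$, hence at least $4Rr-O(1)$ zeros in $|\zeta|\le r$. Jensen's formula then gives $4Rr\le Rr+O(\log r)$, a contradiction.

Combining (10) and (11),

$$\|f_h\|_{(2)}\ge c\sum_k\min_{I_k}|G|\int_{I_k}[\eta]_2\ge cN^{1/4}\int_0^\infty|G|\ge cN^{1/4}\|h\|_\infty.$$

For continuous $h$, convolve with a narrow smooth radial probability density, which does not increase $|\widehat h|$. Apply the inequality with $R+1$ in place of $R$ and let the width tend to zero. Theorem 4.2 and (2) give the upper bound.

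**Step 3: The square grid.** Majorizing the indicator of a disc by a Gaussian and expanding the square shows that $\int_{B(\xi_0,1)}|\eta|^2\le CN$, for every layout and every $\xi_0$. By Cauchy–Schwarz and the rapid decay of $\widehat{h_\circ}$,

$$\|f_{h_\circ}\|_{(2)}\le C\sqrt N.\tag{12}$$

Let $n=\lfloor\sqrt N\rfloor$. Take $S$ to be $\{1,\dots,n\}^2$ together with at most $2n$ other lattice points. By (12), the extra points contribute at most $C\sqrt n$ to the norm.

For the grid itself, $|\eta|$ is a product of two Dirichlet kernels. Split each cell $2\pi q+[-\pi,\pi]^2$, $q\in\mathbb Z^2$, into a central square of half-width $t=1/n$ and $O(\log 2n)$ dyadic square shells of outer half-width $t$. On each piece $E$ we have $\int_E|\eta|^2\le Cn/t$. The radii of circles meeting $E$ lie in an interval of length $3t$ and are at most $C(1+|q|)$. Cauchy–Schwarz gives

$$\int_0^\infty[\eta\mathbf 1_E]_2(\rho)\,\rho\,d\rho\le C\sqrt{n(1+|q|)}.$$

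Summing against the rapidly decaying $|\widehat{h_\circ}|$ gives $\|f_{h_\circ}\|_{(2)}\le CN^{1/4}\log N$. Apply (2) and Theorem 4.2. ∎

### A.4 Proof of Theorem 5.4

The lower bound follows from (12), (2) and Theorem 4.2.

For the upper bound, let $y_1,\dots,y_n$ be the candidate sites, and select them by independent fair coins $\zeta_j\in\{0,1\}$. We may assume that $n$ is large. For fixed $\rho\ge n^{-1/4}$, the quantity

$$V(\zeta)=\Big[\sum_j\zeta_je^{-i\xi\cdot y_j}\Big]_1(\rho)$$

is a seminorm in $\zeta\in\mathbb R^n$. Symmetrization and Khintchine's inequality give $\mathbb EV\ge2c_2\sqrt n$ for an absolute $c_2>0$.

The squared Lipschitz constant of $V$ is at most the operator norm of the matrix $(J_0(\rho|y_j-y_l|))_{j,l}$, where $J_0$ is the Bessel function. We have $|J_0(t)|\le Ct^{-1/2}$, and the $k$th nearest neighbor of any site is at distance at least $c\sqrt k$. Row sums therefore bound this norm by $1+C\rho^{-1/2}n^{3/4}\le Cn^{7/8}$.

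By Talagrand's (1996) inequality, a convex $\Lambda$-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/\Lambda^2}$. Hence

$$\mathbb P\big([\eta]_1(\rho)<c_2\sqrt n\big)\le Ce^{-cn^{1/8}}.$$

Let $E$ be the set of $\xi$ with $n^{-1/4}\le|\xi|\le n^2$ and $[\eta]_1(|\xi|)<c_2\sqrt n$. By Fubini's theorem and Markov's inequality, $E$ has area at most $1/n$, except with probability $Ce^{-cn^{1/8}}$. Fix a subset $S$ for which this holds.

Take $h\in\mathcal M-\mathcal M$ with $\|f_h\|_{(1)}\le1$. Then $|\widehat h|\le\|h\|_{L^1}\le C$. Let $\varphi$ be a smooth probability density supported in the unit disc. Since $h$ is $2M$-Lipschitz, mollification at scale $1/n$ gives

$$\|h\|_\infty\le\frac{2M}n+(2\pi)^{-2}\int|\widehat h(\xi)|\,|\widehat\varphi(\xi/n)|\,d\xi.$$

Fix $r\in[n^{-1/4},1]$. The region $|\xi|<r$ contributes at most $Cr^2\|h\|_{L^1}$. The set $E$ and the region $|\xi|>n^2$ contribute at most $C/n$. Everywhere else, $b\,[\eta]_1\ge cr\sqrt n$. Therefore

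$$\|h\|_\infty\le C\Big(r^2\|h\|_{L^1}+\frac1{r\sqrt n}\Big).$$

There are three cases.

- With finite range, $\|h\|_{L^1}\le\pi R^2\|h\|_\infty$. Take $r$ a small constant and absorb the first term.
- With an exponential envelope, $\|h\|_{L^1}\le C\|h\|_\infty\log^2n+C/n$. Take $r=c/\log n$ and absorb again.
- In general, take $r=n^{-1/6}$.

Inequality (2) and Theorem 4.2 complete the proof. ∎
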